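# Universal Filtering over Classical-Quantum Channels via Coherent Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual sequence over a finite alphabet is observed through a known memoryless channel whose outputs are linearly independent quantum states. Each symbol must be estimated before the next output arrives. We study the expected regret over a known horizon $n$.

Relative to the best fixed measurement, regret $O(n^{1/2}+n^{2/3}\tau^{-1/3})$ is attainable with $O(\log n)$ qubits that stay coherent for $\tau$ steps. For an explicit qubit channel with Hamming loss, this order is optimal for every $\tau$, whatever the size of the memory. The worst-case order is therefore $n^{2/3}$ without quantum memory and $n^{1/2}$ with it. A single qubit already gives $O(n^{3/5})$.

Relative to $N$ prescribed sequences of measurements, $2\le N\le n^{4/5}$, the worst-case order is $n^{1/2}+(nN)^{1/3}$, up to logarithmic factors. Finally, for positive definite states and Hamming loss, sublinear regret relative to every pair of arbitrary filters is attainable if and only if the states commute.

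## 1 Introduction

In the sequential compound decision problem, which goes back to Robbins [21] and Hannan [13], the symbols of an arbitrary sequence are estimated causally from noisy observations. Van Ryzin [23] obtained cumulative regret $O(\sqrt n)$ relative to the best symbol-by-symbol rule. Weissman, Ordentlich, Weinberger, Somekh-Baruch and Merhav [24] reduced the problem to prediction. Before each observation, a filter chooses a map from noisy symbols to reconstructions, and the observation then gives an unbiased estimate of the loss of every such map. This yields regret $O(\sqrt{n\log N})$ relative to any $N$ filters. They concluded that noise adds no essential difficulty to sequential decision making.

Their reduction uses each observation twice, once to decide and once to learn. When the channel delivers a quantum state, the maps become measurements [14], and the measurement that is best for deciding may erase what is needed for learning. Our goal is to find how much of the theory survives. We consider three reference classes.

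- **Fixed measurements.** The classical order $\sqrt n$ is always attainable. On some channels, however, it requires a quantum memory that stays coherent for order $\sqrt n$ steps. We determine the worst-case tradeoff between regret and coherence time up to constants.
- **$N$ sequences of measurements.** The dependence on $N$ can be polynomial, even with unlimited quantum memory. Up to logarithms, the worst-case order remains $\sqrt n$ exactly until $N$ reaches $\sqrt n$.
- **Arbitrary filters.** For every noncommuting channel with positive definite states, two experts suffice to force linear regret under Hamming loss.

Our filters run a classical predictor on the outcomes of measurements that are never performed. The outcomes are added coherently to counters whose initial values are in superposition. The uncertainty of these initial values protects the incoming states from disturbance, and it enters the predictor only as a perturbation of the kind that Hannan used.

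Several ingredients have precedents. That a coarse count over many systems can be measured gently is known from [20, 7, 1]. Dyadic counters come from differential privacy [12], as does the device of padding their noise so that it acts as a fixed perturbation [2]. The exponent $2/3$ is familiar from partial monitoring [5]. Our lower bounds use hybrid arguments in the manner of [6, 10], and the information inequality behind bounds on random access codes [18]. The commutativity criterion is in the spirit of the no-broadcasting theorem [4].

The closest quantum results known to us concern identical copies of one unknown state. They include quantum bandits [17], separations between learning with and without quantum memory [9], and regret bounds for sequential tests [25], where joint measurements also change the order of the regret. Unsupervised classification of a batch of quantum systems is studied in [22]. In our problem the states vary arbitrarily in time, a decision about each is due immediately, and the loss is never revealed.

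Section 2 states the problem and the results. Section 3 recalls two prediction bounds, and Section 4 converts them into filters. Section 5 proves the lower bounds for a qubit channel. Section 6 treats arbitrary experts. Sections 7 and 8 discuss and summarize the results.

## 2 Problem Formulation and Main Results

Let $\mathcal X$ and $\hat{\mathcal X}$ be finite alphabets, and let $\Lambda:\mathcal X\times\hat{\mathcal X}\to[0,1]$ be a loss function. A *channel* is a known family $\{\rho_x\}_{x\in\mathcal X}$ of density matrices on a finite-dimensional space. We assume throughout that the $\rho_x$ are linearly independent. For diagonal matrices this is the full row rank assumption of [24].

A *measurement* is a family $M=(M_y)_{y\in\hat{\mathcal X}}$ of positive semidefinite matrices that sum to the identity. Its risk vector $r(M)\in[0,1]^{\mathcal X}$ has components

$$r_x(M)=\sum_y\Lambda(x,y)\operatorname{tr}(M_y\rho_x).\tag{1}$$

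The horizon $n\ge2$ is known, and an unknown sequence $x^n$ is fixed in advance. At time $t$, a *filter* receives a fresh system in state $\rho_{x_t}$. It applies a quantum instrument to this system and its memory, obtaining a classical estimate $\hat X_t$ and a new memory. The memory has a classical register and a quantum register, both finite but of arbitrary size.

The filter has *coherence time* $\tau$ if its quantum register is empty after every step whose index is a multiple of $\tau$. Thus $\tau=1$ allows arbitrary adaptive measurements but no quantum memory, while $\tau=n$ is no restriction.

The loss of a filter $F$, and its regret relative to a class $\mathcal G$ of filters, are

$$L_F(x^n)=E\sum_{t=1}^n\Lambda(x_t,\hat X_t),\qquad R_n(F,\mathcal G)=\max_{x^n}\Big[L_F(x^n)-\min_{F'\in\mathcal G}L_{F'}(x^n)\Big].\tag{2}$$

This is the criterion of [24, Theorem 1, part 1], without normalization. A filter is *memoryless* if it applies a prescribed measurement at each time. We write $\mathcal G_0$ for the class of filters that apply one fixed measurement at all times.

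Two of our lower bounds concern the following channel, with $\mathcal X=\hat{\mathcal X}=\{1,2,3\}$:

$$\rho_x=\frac{\sigma_x}{\operatorname{tr}\sigma_x},\qquad
\sigma_1=\begin{pmatrix}2&1\\1&1\end{pmatrix},\quad
\sigma_2=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad
\sigma_3=\begin{pmatrix}1&1\\1&3\end{pmatrix}.\tag{3}$$

These matrices are positive definite and linearly independent.

Logarithms are natural, and $h_2$ is the binary entropy function. The positive constants $c$ and $C$ depend only on the channel and the loss, and may change from line to line.

**Theorem 1** *Let $1\le\tau\le n$.*

1. *For every channel and loss, there is a filter $F$ with coherence time $\tau$ and at most $C\log n$ qubits of memory such that*
$$R_n(F,\mathcal G_0)\le C\big(n^{1/2}+n^{2/3}\tau^{-1/3}\big).$$
2. *For the channel (3) with Hamming loss, every filter $F$ with coherence time $\tau$ satisfies*
$$R_n(F,\mathcal G_0)\ge c\big(n^{1/2}+n^{2/3}\tau^{-1/3}\big).$$
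3. *For every channel and loss, there is a filter $F$ with one qubit of memory and coherence time $\lceil n^{1/5}\rceil$ such that $R_n(F,\mathcal G_0)\le Cn^{3/5}$.*

The next two theorems place no restriction on the memory of $F$.

**Theorem 2**

1. *For every channel and loss, and every class $\mathcal G$ of $N\ge2$ memoryless filters, there is a filter $F$ with*
$$R_n(F,\mathcal G)\le C\big(\sqrt{n\log N}+(nN)^{1/3}\log(nN)\big).$$
2. *For the channel (3) with Hamming loss and $2\le N\le n^{4/5}$, there is a class $\mathcal G$ of at most $N$ memoryless filters such that every filter $F$ satisfies*
$$R_n(F,\mathcal G)\ge c\big(\sqrt n+(nN/\log n)^{1/3}\big).$$

**Theorem 3** *Let the states $\rho_x$ be positive definite, and let $\Lambda$ be the Hamming loss.*

1. *If the states commute, then for every class $\mathcal G$ of $N$ filters there is a filter $F$ with $R_n(F,\mathcal G)\le C\sqrt{n\log N}$.*
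2. *Otherwise, for every sufficiently large $n$ there is a class $\mathcal G$ of two filters such that $R_n(F,\mathcal G)\ge cn$ for every filter $F$.*

## 3 Prediction from Perturbed Totals

We need two classical bounds, in a form that allows an offset in the running totals. For $\zeta\in\mathbb R^{\mathcal X}$, let $b(\zeta)$ be a measurement that minimizes $\zeta\cdot r(M)$, chosen measurably. The first bound is Hannan's [13], with the proof of [16].

**Lemma 1** *Let $\xi,g_1,\dots,g_m\in\mathbb R^{\mathcal X}$ with $\|g_i\|_1\le g_{\max}$. Let $U$ be uniform on $[0,g_{\max}\sqrt m]^{\mathcal X}$, and put $M_i=b(\xi+U+\sum_{j<i}g_j)$. Then, for every measurement $M$,*

$$E\sum_i g_i\cdot r(M_i)\le\sum_i g_i\cdot r(M)+\|\xi\|_1+(|\mathcal X|+1)g_{\max}\sqrt m.$$

*Proof:* Put $\zeta=\xi+U$. Induction on $m$ gives

$$\zeta\cdot r(M_1)+\sum_i g_i\cdot r(M_{i+1})\le\Big(\zeta+\sum_i g_i\Big)\cdot r(M).$$

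Hence $\sum_i g_i\cdot r(M_{i+1})\le\sum_i g_i\cdot r(M)+\|\zeta\|_1$. The laws of $U$ and $U+g_i$ are within $1/\sqrt m$ in total variation. Replacing $M_{i+1}$ by $M_i$ therefore changes the expectation of the $i$th term by at most $g_{\max}/\sqrt m$. □

The second is the bound for exponential weighting [8].

**Lemma 2** *Let $v_1,\dots,v_n\in[0,1]^N$, $\xi\in\mathbb R^N$ and $\eta=\sqrt{8\log N/n}$. Define probability vectors $p_t$ by $p_t(j)\propto\exp[-\eta(\xi_j+\sum_{u<t}v_{u,j})]$. Then, for every $j$,*

$$\sum_t p_t\cdot v_t\le\sum_t v_{t,j}+2\|\xi\|_\infty+\sqrt{(n/2)\log N}.$$

*Proof:* Let $W_t$ be the sum of the unnormalized weights after step $t$. Hoeffding's lemma gives $\log(W_t/W_{t-1})\le-\eta\,p_t\cdot v_t+\eta^2/8$. Sum over $t$, and use $\log W_0\le\log N+\eta\|\xi\|_\infty$ and $\log W_n\ge-\eta(\xi_j+\sum_t v_{t,j})$. □

## 4 Quantum Filtering as a Prediction Problem

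### 4-A The Transformation

By linear independence, there are Hermitian matrices $H_a$ with $\operatorname{tr}(H_a\rho_x)=1\{a=x\}$. Let $E_1,\dots,E_\kappa$ list all their spectral projections. There are then vectors $w_k\in\mathbb R^{\mathcal X}$ such that

$$\sum_k w_k\operatorname{tr}(E_k\rho_x)=\mathbf e_x,\tag{4}$$

where $\mathbf e_x$ is the $x$th unit vector. Put $E_{k,1}=E_k$ and $E_{k,0}=I-E_k$.

Define a classical *virtual channel* as follows. On input $x$, it draws $k$ uniformly, draws $e\in\{0,1\}$ with probability $\operatorname{tr}(E_{k,e}\rho_x)$, and outputs $Z=(k,e)$. Let

$$h(k,e)=\kappa e\,w_k,\qquad h_{\max}=\max_z\|h(z)\|_1,\qquad \ell(z,M)=h(z)\cdot r(M).$$

By (4), $\ell(Z,M)$ is an unbiased estimate of $r_x(M)$. This is the modified loss of [24], with measurements in place of maps. Let $Z^n$ be the output of the virtual channel on input $x^n$.

For an integer $s\ge1$, define $\psi(q)=s^{-1/2}\cos(\pi q/2s)$ for integers $|q|<s$, and $\psi(q)=0$ otherwise. Then

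$$\sum_q\psi(q)^2=1,\qquad\sum_q\psi(q)\psi(q+1)=\cos(\pi/2s).\tag{5}$$

The second identity holds because $\psi(q-1)+\psi(q+1)=2\cos(\pi/2s)\psi(q)$ for $|q|<s$.

A *counting predictor* of width $s$ sees $Z^n$ only through finitely many counters. Counter $i$ is attached to a time interval $I_i$. At each $t\in I_i$ it receives an increment $v_{t,i}(Z_t)\in\{0,1\}$. The functions $(v_{t,i})_i$ may be drawn at random, independently over $t$ and independently of $Z^n$. At the end of $I_i$, the predictor obtains the reading

$$\xi_i+\sum_{t\in I_i}v_{t,i}(Z_t).$$

The $\xi_i$ have law $\psi^2$ and are independent of each other and of everything else. The predictor chooses a measurement $M_t$ as a randomized function of the readings obtained before time $t$. Its *load* $J$ is the largest number of counters active at one time.

**Theorem 4** *For every counting predictor there is a filter $F$ such that, for all $x^n$,*

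$$\Big|L_F(x^n)-E\sum_t\ell(Z_t,M_t)\Big|\le\frac{2nJ}{s^2}.\tag{6}$$

*For each counter $i$, the filter uses one quantum system of dimension $2s+|I_i|$, and only during $I_i$.*

*Proof:* At the start of $I_i$, prepare a register in the state $\sum_q\psi(q)|q\rangle$, with $q$ taken modulo $2s+|I_i|$. At the end of $I_i$, measure it in this basis to obtain the reading. The modulus exceeds the number of possible readings, so there is no ambiguity. Let $S_i$ be the cyclic shift of this register.

At time $t$, choose $M_t$ as the predictor would. Draw $k$ and the increment functions. Apply to the incoming system and the active registers the unitary

$$\sum_{e=0}^1E_{k,e}\otimes S^{(e)},\qquad S^{(e)}=\bigotimes_i S_i^{\,v_{t,i}(k,e)}.$$

Then measure the incoming system with $M_t$ and output the result. The result is not used again.

Since the result is unused, the memory evolves as if the incoming system were traced out. A state $\mu$ of the registers therefore becomes

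$$\sum_e\operatorname{tr}(E_{k,e}\rho_{x_t})\,S^{(e)}\mu S^{(e)\dagger}.$$

This is exactly what happens if $Z_t$ is drawn from the virtual channel and the registers are shifted accordingly. By induction, the readings have the same joint law as those of the predictor. Moreover, given the readings so far, the active registers are in a mixture of products of shifted copies of $\psi$.

For any such product, (5) shows that the state of the incoming system after the unitary is

$$\gamma\rho_{x_t}+(1-\gamma)\sum_eE_{k,e}\rho_{x_t}E_{k,e}.\tag{7}$$

Here $\gamma=\cos^j(\pi/2s)$, where $j\le J$ is the number of counters whose increments differ between $e=0$ and $e=1$. The expected loss at time $t$ thus differs from $E\,r_{x_t}(M_t)$ by at most $J\pi^2/(8s^2)$. Finally, $Z_t$ is independent of $M_t$ for the predictor, so $E\,r_{x_t}(M_t)=E\,\ell(Z_t,M_t)$. □

### 4-B Competition with Fixed Measurements

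*Proof of Theorem 1, part 1:* Let $\lambda=\min(\tau,\lfloor\sqrt n\rfloor)$. Cut the time axis at all multiples of $\lambda$ and of $\tau$. This gives at most $3n/\lambda$ blocks, each of length at most $\lambda$. For each $k$, use one counter for every block and one for every single time, all with increments $1\{Z_t=(k,1)\}$. The load is $2\kappa$.

The interval $[1,t-1]$ is a disjoint union of at most $\nu=\lceil4n/\lambda\rceil$ completed blocks and single times. For each $k$, add the corresponding readings. Then add fresh variables of law $\psi^2$ until the sum contains exactly $\nu$ noise terms. Multiplying by $\kappa w_k$ and summing over $k$ gives

$$\sum_{u<t}h(Z_u)+\xi^{(t)}.$$

The vector $\xi^{(t)}$ is independent of $Z^n$, its law does not depend on $t$, and $E\|\xi^{(t)}\|_1\le Cs\sqrt\nu$. Choose $M_t$ from this total as in Lemma 1, with $m=n$ and $g_{\max}=h_{\max}$.

The expectation of $\ell(Z_t,M_t)$ depends only on the joint law of $(Z^n,\xi^{(t)})$. In computing it, we may therefore replace all the $\xi^{(t)}$ by one common vector. Lemma 1, the unbiasedness of $\ell$, and Theorem 4 give

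$$R_n(F,\mathcal G_0)\le C\Big(\sqrt n+s\sqrt{n/\lambda}+n/s^2\Big).$$

Take $s=\lceil(n\lambda)^{1/6}\rceil$. The last two terms are then at most $Cn^{2/3}\lambda^{-1/3}$, which proves the regret bound. Only the $\kappa$ current block counters are carried between steps, and no block crosses a multiple of $\tau$. □

*Proof of Theorem 1, part 3:* Fix a smooth odd function $f$ of period 4 with $f(u)=u$ on $[0,1]$. Write

$$f(u)=\sum_{j\ge1}f_j\sin(\pi ju/2),\qquad A=\sum_j|f_j|.$$

By smoothness, $\sum_jj^2|f_j|<\infty$.

Use blocks of length $\lambda=\lceil n^{1/5}\rceil$, the last possibly shorter. At the start of a block, draw $k$ uniformly and draw $j$ with probability $|f_j|/A$. Put $\alpha=\pi j/(2\lambda)$ and prepare the qubit in $|0\rangle$. At each step, rotate the qubit through the real angle $\alpha/2$, controlled by the projection $E_k$ on the incoming system. Then measure that system to produce the estimate. At the end of the block, measure the observable $|0\rangle\langle1|+|1\rangle\langle0|$ on the qubit, obtaining $\epsilon\in\{\pm1\}$.

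As in the proof of Theorem 4, the qubit behaves as if rotated $K\le\lambda$ times, where $K$ is a sum of independent Bernoulli variables with means $\operatorname{tr}(E_k\rho_{x_t})$. Given $K$ and $j$, the mean of $\epsilon$ is $\sin(K\alpha)$. Since $\lambda f(K/\lambda)=K$, equation (4) shows that

$$g=\kappa\lambda A\operatorname{sgn}(f_j)\,\epsilon\,w_k$$

has mean $\sum_t\mathbf e_{x_t}$, the sum being over the block. Also $\|g\|_1\le C\lambda$.

Choose one measurement per block by applying Lemma 1 to these vectors, with $\xi=0$. The vector of a block is independent of its measurement. The regret, ignoring disturbance, is thus at most $C\sqrt{n\lambda}$. Formula (7) holds with $\gamma=\cos(\alpha/2)$, so the disturbance costs at most $nE\alpha^2/8\le Cn/\lambda^2$. Both terms are $O(n^{3/5})$. □

### 4-C Competition with Memoryless Filters

*Proof of Theorem 2, part 1:* Let $M_t^j$ be the measurement of expert $j$ at time $t$. Use one counter for every expert and every dyadic interval in $[1,n]$. At time $t$, all active counters of expert $j$ receive the same random increment, whose mean given $Z_t$ is

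$$\tfrac12\big(1+\ell(Z_t,M_t^j)/h_{\max}\big).$$

With $\nu=1+\lfloor\log_2n\rfloor$, the load is at most $N\nu$, and every prefix is a disjoint union of at most $\nu$ dyadic intervals. Pad each expert's total to exactly $\nu$ noise terms, and select an expert with the probabilities of Lemma 2.

As before, the offsets may be replaced by one common vector $\xi$. Hoeffding's lemma gives $E\|\xi\|_\infty\le s\sqrt{2\nu\log(2N)}$. By Lemma 2 and Theorem 4,

$$R_n(F,\mathcal G)\le C\Big(\sqrt{n\log N}+s\sqrt{\nu\log N}+nN\nu/s^2\Big).$$

Take $s=\lceil(nN)^{1/3}\rceil$. □

## 5 Lower Bounds for a Qubit Channel

Throughout this section the channel is (3) and the loss is Hamming. We write $\mathrm{TV}$ for total variation distance and for trace distance. The Bures distance $\beta(\rho,\rho')$ is the least Euclidean distance between purifications of $\rho$ and $\rho'$. It is a metric, it contracts under quantum channels, and it dominates $\mathrm{TV}$. For probability distributions, $\beta^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$.

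### 5-A Loss and Information in One Step

Let $u=(4,-5,2)$, so that $\sum_xu_x\sigma_x=|0\rangle\langle1|+|1\rangle\langle0|$. For $|\theta|\le1/5$, define a prior and its average state by

$$p^\theta(x)=\frac{(1+\theta u_x)\operatorname{tr}\sigma_x}{11},\qquad\bar\rho_\theta=\frac1{11}\begin{pmatrix}5&3+\theta\\3+\theta&6\end{pmatrix}.$$

Let $M^+$ and $M^-$ measure in the basis $|0\rangle,|1\rangle$. On $|1\rangle$ both output 3. On $|0\rangle$, $M^+$ outputs 1 and $M^-$ outputs 2. The sign of $\theta$ determines which is better, but neither reveals anything about $\theta$.

We measure the departure of a measurement $M$ from this basis by

$$d(M)=\langle1|M_1+M_2|1\rangle+\langle0|M_3|0\rangle\le2.$$

Let $Y$ equal $1$, $-1$ or $0$ when the output is $1$, $2$ or $3$, respectively.

**Lemma 3** *Under the prior $p^\theta$, let $\Delta$ be the error probability of $M$ minus that of $M^+$ if $\theta\ge0$, and minus that of $M^-$ if $\theta<0$. If $\theta=0$, then $\Delta\ge d(M)/11$. In general,*

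$$\Delta\ge\tfrac9{11}|\theta|-\tfrac95\,\theta\,EY-C\theta^2.$$

*Proof:* Put $a_y=\langle0|M_y|0\rangle$, $b_y=\langle1|M_y|1\rangle$, $c_y=\operatorname{Re}\langle0|M_y|1\rangle$, $\phi=a_1-a_2$ and $d=d(M)$. Positivity gives $|c_y|\le\sqrt d$. The probability of a correct output is $\frac1{11}\sum_y(1+\theta u_y)\operatorname{tr}(M_y\sigma_y)$. Using $\sum_yM_y=I$, we find

$$\sum_y\operatorname{tr}(M_y\sigma_y)=5-a_3-2b_1-b_2\le5-d,$$

$$\sum_yu_y\operatorname{tr}(M_y\sigma_y)=5+9\phi+3a_3-2b_1-16b_2+4c_1-14c_2.$$

The measurements $M^\pm$ have $d=0$ and $\phi=\pm1$. Therefore

$$11\Delta\ge d+9|\theta|-9\theta\phi-C|\theta|\sqrt d.$$

This proves the first claim. For the second, substitute

$$EY=\operatorname{tr}\big(\bar\rho_\theta(M_1-M_2)\big)=\tfrac5{11}\phi+O(\sqrt d)$$

and minimize over $d$. □

The next lemma limits what the filter can retain about $\theta$, whatever its memory.

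**Lemma 4** *Let $T$ be an instrument on the qubit with measurement $M$. Regard $T$ as a channel whose output consists of the outcome and an arbitrary quantum system. Then, for $|\theta|,|\theta'|\le1/5$,*

$$\beta(T\bar\rho_\theta,T\bar\rho_{\theta'})\le\tfrac14|\theta-\theta'|\sqrt{d(M)}.$$

*Proof:* Purify $\bar\rho_\theta$ as

$$\sqrt{5/11}\,|0\rangle|v_0\rangle+\sqrt{6/11}\,|1\rangle|v_1\rangle.$$

Here $v_0,v_1$ are unit vectors in a real plane, at an angle $\alpha(\theta)$ with $\cos\alpha(\theta)=(3+\theta)/\sqrt{30}$. Note that $|\alpha'(\theta)|\le1/4$.

Dilate $T$ to an isometry $\sum_yV_y\otimes|y\rangle$, where $V_y^\dagger V_y=M_y$ and the last register is a copy of the outcome held by the environment. We may rotate the purifying plane by an angle depending on this copy and on $\theta$, without changing $T\bar\rho_\theta$. For $y=1,2$, rotate so that $v_0$ does not depend on $\theta$. For $y=3$, rotate so that $v_1$ does not depend on $\theta$.

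The purifications for $\theta$ and $\theta'$ now differ only in the terms containing $V_1|1\rangle$, $V_2|1\rangle$ and $V_3|0\rangle$. These terms are orthogonal, so the squared distance is at most $d(M)(\alpha(\theta)-\alpha(\theta'))^2$. □

Now fix a filter. Let $R$ be its regret relative to a class containing the constant filters $M^+$ and $M^-$. We may assume that its memory records all past outputs. If the inputs are drawn independently, the memory before step $t$ is independent of the $t$th input. Step $t$ is then an instrument on the incoming qubit, and both lemmas apply.

In the *null experiment*, the inputs are i.i.d. with law $p^0$. Let $P_0$ be the resulting law of the output sequence, and let $d_t$ be the value of $d$ at step $t$. Lemma 3 gives

$$D:=\sum_td_t\le11R.\tag{8}$$

For $\theta>0$ and $a\in\{\pm1\}^n$, let $P_a$ be the law of the outputs when the inputs are independent with laws $p^{\theta a_t}$. Suppose that the class contains the filters $(M^{a_t})_t$ and $(M^{-a_t})_t$. Summing Lemma 3 over $t$ and averaging over $a$ and $-a$ gives

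$$R\ge n\theta\Big(\tfrac9{11}-\tfrac95\mathrm{TV}(P_a,P_{-a})-C\theta\Big).$$

Hence there is a constant $\theta_0>0$ such that

$$\theta\le\theta_0\ \text{ and }\ \mathrm{TV}(P_a,P_{-a})\le\tfrac14\quad\Longrightarrow\quad R\ge n\theta/3.\tag{9}$$

### 5-B Limited Coherence Time

We use a form of the subadditivity of Hellinger distance (cf. [15]). A proof is given in Appendix A.

**Lemma 5** *Let $P$ and $Q$ be laws of a finite sequence of finite-valued variables, given by transition kernels $P_i$ and $Q_i$ that depend on the past. Then $\beta^2(P,Q)\le9\sum_iE_P\,\beta^2(P_i,Q_i)$.*

*Proof of Theorem 1, part 2:* Take $a=(1,\dots,1)$. The input laws $(p^\theta)^{\otimes n}$ and $(p^{-\theta})^{\otimes n}$ are within $C\theta\sqrt n$ in total variation. Applying (9) with $\theta=c/\sqrt n$ gives

$$R\ge c\sqrt n.\tag{10}$$

Next, divide time into epochs ending at the multiples of $\tau$ and at $n$. Condition on the classical register at the start of an epoch. Let $d_t'$ be the conditional value of $d$ at step $t$ under null inputs.

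Consider the hybrid experiments that use $\bar\rho_0$ up to some step of the epoch and $\bar\rho_\theta$ afterwards. Two consecutive hybrids differ at one step $t$, and both use null inputs before it. By Lemma 4 and contraction, their final states are within Bures distance $\theta\sqrt{d_t'}/4$. The two extreme hybrids are therefore within squared distance

$$\frac{\theta^2}{16}\Big(\sum_t\sqrt{d'_t}\Big)^2\le\frac{\theta^2\tau}{16}\sum_td_t'.$$

Only classical information passes between epochs. Apply Lemma 5 to the successive contents of the classical register, with $P$ the null law. Since $d$ is linear in the measurement, $Ed_t'=d_t$. We obtain $\beta^2(P_0,P_a)\le\theta^2\tau D$, and the same bound holds for $P_{-a}$. By (8),

$$\mathrm{TV}(P_a,P_{-a})\le2\theta\sqrt{11\tau R}.$$

Take $\theta=\theta_0(n\tau)^{-1/3}$. If the right side exceeds $1/4$, then $R\ge c/(\theta^2\tau)$. Otherwise (9) gives $R\ge n\theta/3$. In both cases $R\ge cn^{2/3}\tau^{-1/3}$. Together with (10), this proves the claim. □

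### 5-C Many Experts

A coherent memory can accumulate one prescribed sign pattern cheaply. We now show that it must divide this ability among orthogonal patterns.

*Proof of Theorem 2, part 2:* Let $B$ be the power of two with $2B\le N<4B$. Let $a^1,\dots,a^B$ be the rows of the Sylvester–Hadamard matrix of order $B$, extended periodically. The class consists of the $2B$ filters associated with the patterns $\pm a^j$. It contains both constant filters, so (8) and (10) hold.

We generate the inputs through independent Gaussian variables $G_t$ of unit variance. Put $V_t=\operatorname{sgn}G_t$, and draw the $t$th input from $p^{V_t/5}$. Means zero give the null experiment. Means $\pm\delta a^j_t$ give the laws $P_{\pm a^j}$, with

$$\theta=(2\Phi(\delta)-1)/5,$$

where $\Phi$ is the standard normal distribution function. Assume $B\delta^2\le1$. Then $c\delta\le\theta\le\delta$.

Divide time into blocks of length $B$, padding the last with unused Gaussian variables. Fix a block, and work in the null experiment. Let $G$ and $V$ be the vectors of that block. Let $O_t$ be the memory after step $t$, and $O$ the memory at the end of the block.

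The later inputs are independent of the earlier ones, so the chain rule and data processing give

$$I(G;O)=I(V;O)\le\sum_tI(V_t;O_t\mid V_{<t}).$$

Given $V_{<t}$, the two states of $O_t$ are within Bures distance $\sqrt d/10$ by Lemma 4, where $d$ is the conditional value at step $t$. Two equiprobable states at Bures distance $\beta$ carry information at most $h_2(\beta^2/4)$, since this is the entropy of the mixture of their closest purifications. By concavity,

$$I(G;O)\le\sum_{t\text{ in the block}}h_2(d_t/400).\tag{11}$$

The variables $T_j=a^j\cdot G/\sqrt B$ are independent standard normals. Hence, by the chain rule,

$$\sum_jI(T_j;O)\le I(G;O).\tag{12}$$

Changing the mean of $G$ to $\pm\delta a^j$ multiplies its density by a function $w(T_j)$ with

$$Ew=1,\qquad E(w-1)^2=e^{B\delta^2}-1\le2B\delta^2.$$

Let $\omega$ be the state of $O$, and $\omega_{T_j}$ its conditional state given $T_j$. The change of mean alters $\omega$ by $E[(w-1)(\omega_{T_j}-\omega)]$. By the Cauchy–Schwarz and quantum Pinsker inequalities, this is a change of at most $\delta\sqrt{B\,I(T_j;O)}$ in trace distance. By (12), its average over $j$ is at most $\delta\sqrt{I(G;O)}$.

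Now use hybrids that are null up to some block and follow $\pm a^j$ afterwards. Summing over blocks, and using (11), Cauchy–Schwarz and concavity, we get

$$\frac1B\sum_j\mathrm{TV}(P_{a^j},P_{-a^j})\le2\delta\sqrt{\Big\lceil\frac nB\Big\rceil\,n\,h_2\Big(\frac D{400n}\Big)}\le C\delta\sqrt{\frac{nR\log n}B}.\tag{13}$$

The last step uses (8) and $c\sqrt n\le R\le n$.

Take $\delta=c_0\big(B/(n^2\log n)\big)^{1/3}$, with $c_0$ a small constant. Since $B\le n^{4/5}$, we have $B\delta^2\le1$ and $\theta\le\theta_0$. If the right side of (13) exceeds $1/4$, then $R\ge cB/(\delta^2n\log n)$. Otherwise (9) applies to some $a^j$ and gives $R\ge cn\delta$. In both cases $R\ge c(nB/\log n)^{1/3}$. Together with (10), this proves the claim. □

## 6 Competition with Arbitrary Filters

*Proof of Theorem 3, part 1:* Measuring in a common eigenbasis of the states gives a classical channel of full row rank. By linearity, each expert has the same expected loss as the classical randomized filter obtained by feeding it the observed basis vectors. For such a channel, [24, Theorem 1, part 1] provides a filter whose expected cumulative loss, on every sequence, exceeds that of the best of $N$ classical filters by at most $C\sqrt{n\log N}$. □

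For part 2, one expert will measure an initial segment of the sequence optimally. The other will store that segment for later use. A competing filter must match both before it can tell whether the stored information will matter.

Label two noncommuting states $\rho_0$ and $\rho_1$. We use only these inputs, and may assume that the filter outputs only 0 or 1. Put

$$\Gamma_p=p\rho_0-(1-p)\rho_1.$$

Suppose that input 0 has probability $p$, and let $0\le M\le I$ be the operator for output 0. The error probability is $p-\operatorname{tr}(M\Gamma_p)$. If $\Gamma_p$ is nonsingular, the unique optimal $M$ is the projection $\Pi_p$ onto its positive eigenspace. In that case define

$$\mathcal P_p(\rho)=\Pi_p\rho\Pi_p+\Pi_p^\perp\rho\Pi_p^\perp.$$

**Lemma 6** *There is $p\in(0,1)$ with $\Gamma_p$ nonsingular and the following property. If $\Pr(X=0)=p$ and the system $Q$ is in state $\rho_X$, then $H(X|\mathcal P_p(Q))>H(X|Q)$.*

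The proof is in Appendix B. We also use two published results.

- *Continuity of conditional entropy* [3]. For binary $X$, the entropy $H(X|O)$ is uniformly continuous in trace distance, with a modulus that does not depend on the dimension of $O$.
- *Compression with quantum side information* [11]. For i.i.d. pairs $(X_i,Q_i)$ and $\eta>0$, there is a function $W$ of $X^m$ with at most $e^{m(H(X|Q)+\eta)}$ values such that $X^m$ can be recovered from $(W,Q^m)$ with error probability tending to zero as $m\to\infty$.

*Proof of Theorem 3, part 2:* Fix $p$ as in Lemma 6, and put

$$H_0=H(X|Q),\qquad H_1=H(X|\mathcal P_p(Q)),\qquad\eta=(H_1-H_0)/3.$$

Since $\Gamma_0$ is negative definite and $\Gamma_1$ is positive definite, $\Gamma_{p_*}$ is singular for some $p_*\in(0,1)$. Let $P_+$, $P_0$ and $P_-$ project onto its positive, null and negative eigenspaces.

A fixed measurement that distinguishes $\rho_0$ from $\rho_1$ gives a classical channel of positive capacity. Hence there is an integer $k$ such that $W$ can be sent in $km$ steps with vanishing error probability. Let $K$ be a large integer and $\delta$ a small number, both to be chosen independently of $n$. Put $m=\lfloor n/(1+k+K)\rfloor$.

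*The sequences and the experts.* There are two scenarios. Both begin with $X^m$ i.i.d., with $\Pr(X_i=0)=p$.

- In scenario A, all remaining symbols are 0.
- In scenario B, the next $km$ symbols encode $W$. They are followed by $m$ segments of length $K$. Given $X^m$, the symbols of these segments are independent. In segment $i$, the probability of 0 is $p_*+\delta$ if $X_i=0$, and $p_*-\delta$ if $X_i=1$. Any remaining symbols are 0.

Expert A uses $\Pi_p$ for $m$ steps and then outputs 0. Expert B stores the first $m$ systems, decodes $W$, and recovers $X^m$. In segment $i$ it uses $P_++P_0$ if it found $X_i=0$, and $P_+$ otherwise. At all other times it outputs 0.

Let $R$ be the regret of an arbitrary filter relative to these two experts, and let $O_t$ be its memory after step $t$.

*Small regret in scenario A destroys information.* For $t\le m$, step $t$ acts on the incoming system as an instrument $T=(T_0,T_1)$ with output $(O_t,X^{t-1})$. Let $M$ be its operator for output 0, and let $e_t$ be its excess error probability over $\Pi=\Pi_p$. Since $\Gamma_p$ is nonsingular,

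$$e_t=\operatorname{tr}\big((\Pi-M)\Gamma_p\big)\ge c\big[\operatorname{tr}((I-M)\Pi)+\operatorname{tr}(M\Pi^\perp)\big].$$

For every state $\rho$ and each $y\in\{0,1\}$, the Cauchy–Schwarz inequality in a dilation of $T_y$ gives

$$\|T_y(\Pi\rho\Pi^\perp)\|_1\le\sqrt{\operatorname{tr}T_y(\Pi\rho\Pi)\;\operatorname{tr}T_y(\Pi^\perp\rho\Pi^\perp)}\le C\sqrt{e_t}.$$

Thus $\|T\rho-T\mathcal P_p\rho\|_1\le C\sqrt{e_t}$. By continuity and data processing,

$$H(X_t|O_t,X^{t-1})\ge H_1-f(e_t),$$

where $f$ is bounded, does not depend on the filter, and tends to zero at zero. We may take $f$ concave. With $\bar e=\frac1m\sum_{t\le m}e_t$, the chain rule and data processing give

$$H(X^m|O_m)\ge m\big(H_1-f(\bar e)\big).$$

Scenario A shows that $R\ge m\bar e$. If $f(\bar e)>\eta$, then $R\ge cm$ and we are done. Otherwise,

$$H(X^m|O_m,W)\ge m(H_1-\eta)-m(H_0+\eta)=m\eta.$$

Let $q_i\le1/2$ be the least error probability in guessing $X_i$ from $(O_m,W,X^{i-1})$. By the chain rule, Fano's inequality and concavity,

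$$\frac1m\sum_iq_i\ge q:=h_2^{-1}(\eta)>0.\tag{14}$$

*The missing information is costly in scenario B.* Consider a step in segment $i$. Given $X_i$, the current input is independent of the memory. The step is therefore described by an operator $M$ that depends on $X_i$. Put

$$d=\operatorname{tr}((I-M)P_+)+\operatorname{tr}(MP_-).$$

Both $(I-M)P_+$ and $MP_-$ have Hilbert–Schmidt norm at most $\sqrt d$. Hence $\|M-P_+-P_0MP_0\|\le C\sqrt d$.

Write $\Sigma=\rho_0+\rho_1$, so that $\Gamma_{p_*\pm\delta}=\Gamma_{p_*}\pm\delta\Sigma$. Let $\gamma=\operatorname{tr}(P_0\Sigma)>0$, and define the state $\omega=P_0\Sigma P_0/\gamma$. Compare the filter with expert B's rule under correct decoding. Its excess error probability is at least

$$cd-C\delta\sqrt d+\delta\gamma\,\pi\ \ge\ \delta\gamma\,\pi-C\delta^2,\tag{15}$$

where $\pi=1-\operatorname{tr}(M\omega)$ if $X_i=0$, and $\pi=\operatorname{tr}(M\omega)$ if $X_i=1$.

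The mean of $\pi$ is the error probability of a particular guess of $X_i$: feed $\omega$ to the filter at this step and read its output. The memory at this step arises from $O_m$ by feeding in systems that can be prepared from $(W,X^{i-1})$, followed by fewer than $K$ systems from segment $i$. Replace the latter by systems generated with prior $p_*$. This changes the state by at most $C_1\delta\sqrt K$ in trace distance, for a constant $C_1$. After the replacement, the guess uses only $(O_m,W,X^{i-1})$. Therefore

$$E\pi\ge q_i-C_1\delta\sqrt K.$$

Take $\delta=q/(2C_1\sqrt K)$. Expert B loses at most $(1+k)m$ before the segments begin, and its decoding errors cost $o(n)$. Summing (15) and using (14), we obtain

$$R\ge mK\big(\tfrac12\delta\gamma q-C\delta^2\big)-(1+k)m-o(n)\ge m\big(c\sqrt K-C\big)-o(n).$$

The constants $c$ and $C$ do not depend on $K$. For a sufficiently large fixed $K$, it follows that $R\ge m$ for all large $n$. □

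## 7 Discussion

The exponents in Theorem 1 come from a simple balance. A counter of width $s$ costs about $s^{-2}$ in loss per step, and adds noise of size $s$ each time it is read. The noise does not grow with the length of its interval, so a longer coherence time reduces the total noise at no further cost. At $\tau\approx\sqrt n$, the noise and the disturbance can both be brought down to the size of Hannan's perturbation.

The lower bounds in Theorems 1 and 2 identify the worst-case order over channels and losses. They do not classify individual channels. Commuting channels, for example, need no quantum memory. All our results concern expected loss on a sequence fixed in advance, and we have not proved analogues of the concentration bounds in [24].

Several questions remain open. We do not know the best regret with a bounded number of qubits, or the worst-case order in Theorem 2 for $N>n^{4/5}$. Theorem 3 does not cover channels with pure output states. Its second expert also uses a memory that grows with $n$, so it does not exclude a quantum analogue of the finite-state filterability theorem of [24].

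## 8 Conclusion

For classical-quantum channels with linearly independent states, filtering relative to memoryless experts reduces to prediction from noisy counters. The reduction attains the classical order of regret against the best fixed measurement, and its use of coherence time is optimal in the worst case. For positive definite states and Hamming loss, the stronger classical guarantee of competing with any finite set of filters holds exactly when the states commute.

## Appendix

### A Proof of Lemma 5

Write $\beta_i=\beta(P_i,Q_i)$. Work under $P$, and let $r_i=\sqrt{Q_i/P_i}$, evaluated at the $i$th variable. Given the past, $E(r_i-1)=-\beta_i^2/2$ and $E(r_i-1)^2\le\beta_i^2$.

For $\varphi(l)=l/(1+l)$ and $l,r\ge0$,

$$\varphi(lr)-\varphi(l)=\frac{l(r-1)}{(1+l)^2}-\frac{l^2(r-1)^2}{(1+l)^2(1+lr)}\ge\frac{l(r-1)}{(1+l)^2}-(r-1)^2.$$

Since $l/(1+l)^2\le1/4$, iteration gives

$$E\varphi\Big(\prod_ir_i\Big)\ge\frac12-\frac98\sum_iE\beta_i^2.$$

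On the other hand, $\varphi(l)\le\frac12+\frac14(l-1)$ and $E\prod_ir_i=1-\beta^2(P,Q)/2$. The same expectation is therefore at most $\frac12-\frac18\beta^2(P,Q)$. □

### B Proof of Lemma 6

Call $p\in(0,1)$ *regular* if $\Gamma_p$ is nonsingular. Since $\det\Gamma_p$ is a nonzero polynomial, all but finitely many $p$ are regular. Suppose that the lemma fails.

For regular $p$, put $\bar\rho=p\rho_0+(1-p)\rho_1$. The map $\mathcal P_p$ then preserves

$$I(X;Q)=pD(\rho_0\|\bar\rho)+(1-p)D(\rho_1\|\bar\rho).$$

By data processing, it preserves both relative entropies. Petz's theorem [19] gives a recovery channel, depending only on $\mathcal P_p$ and $\bar\rho$, that restores every state whose relative entropy to $\bar\rho$ is preserved. It restores both $\rho_0$ and $\rho_1$.

It follows that, for every regular $q$, applying $\mathcal P_p$ does not increase the optimal error probability under the prior $q$. Some optimal operator for this prior therefore commutes with $\Pi_p$. The optimal operator is unique, so $\Pi_q$ commutes with $\Pi_p$.

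The map $q\mapsto\Pi_q$ is continuous at regular points, and commuting projections at distance less than one are equal. So this map is locally constant. Each $\Pi_q$ then commutes with $\Gamma_{q'}$ for an interval of values $q'$, and hence with $\rho_0$ and $\rho_1$.

Decompose the space into joint eigenspaces of the projections $\Pi_q$. Each is invariant under $\rho_0$ and $\rho_1$. On each, $\Gamma_q$ is positive or negative definite for every regular $q$. If $\rho_1^{-1/2}\rho_0\rho_1^{-1/2}$ had two distinct eigenvalues there, $\Gamma_q$ would be indefinite there for an interval of values $q$. Hence $\rho_0$ and $\rho_1$ are proportional on each joint eigenspace. They therefore commute, which is a contradiction. □

## References

[1] S. Aaronson and G. N. Rothblum. Gentle measurement of quantum states and differential privacy. *Proc. STOC*, 2019.

[2] N. Agarwal and K. Singh. The price of differential privacy for online learning. *Proc. ICML*, 2017.

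[3] R. Alicki and M. Fannes. Continuity of quantum conditional information. *J. Phys. A*, 37:L55–L57, 2004.

[4] H. Barnum, C. M. Caves, C. A. Fuchs, R. Jozsa, and B. Schumacher. Noncommuting mixed states cannot be broadcast. *Phys. Rev. Lett.*, 76:2818–2821, 1996.

[5] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*, 39:967–997, 2014.

[6] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 26:1510–1523, 1997.

[7] C. H. Bennett, A. W. Harrow, and S. Lloyd. Universal quantum data compression via nondestructive tomography. *Phys. Rev. A*, 73:032336, 2006.

[8] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[9] S. Chen, J. Cotler, H.-Y. Huang, and J. Li. Exponential separations between learning with and without quantum memory. *Proc. FOCS*, 2021.

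[10] A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. *Proc. STOC*, 2021.

[11] I. Devetak and A. Winter. Classical data compression with quantum side information. *Phys. Rev. A*, 68:042301, 2003.

[12] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. *Proc. STOC*, 2010.

[13] J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games*, III:97–139, 1957.

[14] C. W. Helstrom. *Quantum Detection and Estimation Theory.* Academic Press, 1976.

[15] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *Proc. APPROX-RANDOM*, 2009.

[16] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71:291–307, 2005.

[17] J. Lumbreras, E. Haapasalo, and M. Tomamichel. Multi-armed quantum bandits: Exploration versus exploitation when learning properties of quantum states. *Quantum*, 6:749, 2022.

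[18] A. Nayak. Optimal lower bounds for quantum automata and random access codes. *Proc. FOCS*, 1999.

[19] D. Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. *Commun. Math. Phys.*, 105:123–131, 1986.

[20] D. Poulin. Macroscopic observables. *Phys. Rev. A*, 71:022102, 2005.

[21] H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Prob.*, pages 131–148, 1951.

[22] G. Sentís, A. Monràs, R. Muñoz-Tapia, J. Calsamiglia, and E. Bagan. Unsupervised classification of quantum data. *Phys. Rev. X*, 9:041029, 2019.

[23] J. Van Ryzin. The sequential compound decision problem with $m\times n$ finite loss matrix. *Ann. Math. Statist.*, 37:954–975, 1966.

[24] T. Weissman, E. Ordentlich, M. J. Weinberger, A. Somekh-Baruch, and N. Merhav. Universal filtering via prediction. CCIT Report 577, Technion, March 2006.

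[25] *The price of learning how to measure in sequential quantum tests.* Preprint, arXiv:2612.47396.
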